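# The Uncertainty Calculi That Betting Rates Can Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability measures and possibility measures can both be assessed from betting rates, because in each theory the pignistic transformation is a bijection onto the probability simplex. We classify the theories of this kind. A *calculus* is a class of normalized capacities on finite frames, closed under taking images by maps between frames. It is *operational* if some anonymous betting rule, giving rate zero to null elements, is a homeomorphism between its members and the vectors of rates on every frame. The rule need not be linear, nor consistent from one frame to another. It is shown that the operational calculi are exactly the monotone distortions of hyperreal probability onto the real unit interval, and that the pignistic transformation measures every one of them. Those made of coherent upper probabilities, of 2-alternating capacities or of plausibility functions are listed explicitly. In the last two cases, decomposability by a continuous t-conorm follows. Possibility theory is the only operational calculus closed under the maximum rule, and the only one closed under vacuous extension. Among operational calculi of plausibility functions, only probability and possibility theory are closed under the normalized minimum of commonality functions.

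## 1 Introduction

A numerical theory of belief must say how its numbers are measured. In the Bayesian theory, an agent announces betting rates on the alternatives, and these rates are the degrees of belief. Dubois, Prade and Smets (2001, 2008) showed that the same experiment can measure possibility degrees. In the transferable belief model (Smets & Kennes, 1994), rates are the pignistic transform of beliefs. Each vector of rates is the transform of exactly one possibility measure (Dubois & Prade, 1983), and they proved that this is the least committed belief function compatible with it. They also related their semantics, subjective and objective, to the minimum and maximum rules.

Two very different theories are thus measured by one experiment. This raises the question of how much the existence of a betting semantics says about a theory. One would like to know which other theories have one, whether another betting rule would admit further theories, and whether possibility theory has a special place among them.

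Earlier work approaches these questions from other directions. Smets (1990) fixes the class of belief functions and derives the betting rule from a linearity axiom. Zhou, Zhan and Deng (2024) describe the belief functions that share given rates on a fixed frame. Axiomatic derivations of calculi, from Cox (1946) to the decomposable measures of Dubois and Prade (1982), postulate that the degree of a compound event is a function of other degrees. In comparative probability, an underlying probability is obtained from cancellation conditions (Kraft, Pratt, & Seidenberg, 1959), or from the postulate that any two disjoint events can be compared through exchangeable parts (Chew & Sagi, 2006). To our knowledge, the theories that admit a betting semantics have not been classified.

This paper gives the classification, for normalized capacities on finite frames. We assume that the theory is closed under coarsening and the addition of impossible alternatives. We also assume that its belief states correspond bijectively and continuously to vectors of rates, in a way that respects symmetry and impossibility. No functional equation, cancellation condition or linearity is assumed. The main result (Theorem 2.6) is that such a theory must be a distortion of probability theory, with infinitesimal probabilities allowed, and that every distortion onto the unit interval qualifies. Moreover, if any betting rule measures a theory in this sense, then so does the pignistic one.

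The key step is topological. A degree argument shows that every belief state is a coarsening of a highly symmetric one, in which events can be compared by counting.

Section 3 makes the classification explicit for upper probabilities and belief functions. Sections 4 and 5 return to the minimum and maximum rules, and show that they characterize the classical theories.

## 2 Betting semantics

### 2.1 Calculi and betting rules

A *frame* is a nonempty finite set $\Omega$, and $\Delta(\Omega)$ is the simplex of probabilities on it. A *capacity* is a nondecreasing set function $v$ with $v(\emptyset)=0$ and $v(\Omega)=1$. An element $\omega$ is *null* for $v$ if $v(A\cup\{\omega\})=v(A)$ for all $A$. The image of $v$ under a map $f:\Omega\to\Theta$ is $f_*v(B)=v(f^{-1}(B))$.

A theory should not be left when alternatives are renamed or merged, or when impossible ones are added. These are the operations $f_*$. We therefore define a *calculus* $\mathcal C$ as an assignment, to every frame $\Omega$, of a set $\mathcal C(\Omega)$ of capacities such that $f_*\mathcal C(\Omega)\subseteq\mathcal C(\Theta)$ for all $f:\Omega\to\Theta$. These capacities are its *members*. Viewing a theory as a functor in this way is familiar in other settings (Zarichnyi, 2006; Fritz, 2026).

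A *betting rule* on $\mathcal C$ is a family of maps $\beta:\mathcal C(\Omega)\to\Delta(\Omega)$ with two properties:

- *Anonymity:* $\beta(\tau_*v)=\tau_*\beta(v)$ for every permutation $\tau$ of $\Omega$.
- *Null elements:* $\beta(v)(\omega)=0$ whenever $\omega$ is null for $v$.

The calculus is *operational* if it has a betting rule that is a homeomorphism on every frame. This means that every vector of rates $p$ reveals exactly one belief state $\sigma(p)=\beta^{-1}(p)$, which depends continuously on $p$.

We do not ask that the rates on a coarse frame be sums of the rates on a finer one. Possibility theory violates this, since ignorance gives uniform rates on every frame.

We shall repeatedly use the following classical fact.

**Lemma 2.1** *A continuous map $\Phi$ of a convex polytope $K$ that sends each face into itself is onto.*

**Proof.** The segment from $p$ to $\Phi(p)$ lies in every face containing $p$. So $\Phi$ is homotopic to the identity as a map of the pair $(K,\partial K)$. It has degree one, and its compact image contains the interior of $K$. ∎

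**Lemma 2.2** *In an operational calculus, every permutation that fixes $p$ fixes $\sigma(p)$, and every $\omega$ with $p(\omega)=0$ is null for $\sigma(p)$.*

**Proof.** The first claim follows from anonymity and injectivity.

For the second we use induction on $|\Omega|$, the case $|\Omega|=1$ being empty. Let $S=\Omega\setminus\{\omega\}$, with inclusion $\iota:S\to\Omega$, and let $p'\in\Delta(S)$. The element $\omega$ is null for $\iota_*\sigma(p')$. By induction, so is every element at which $p'$ vanishes. Hence $p'\mapsto\beta(\iota_*\sigma(p'))$ sends each face of $\Delta(S)$ into itself, and is onto $\Delta(S)$. If $p(\omega)=0$, it follows that $\sigma(p)=\iota_*\sigma(p')$ for some $p'$. ∎

### 2.2 Pignistic probabilities

With $n=|\Omega|$, the pignistic probability, or Shapley value, of a capacity is

$$BetP(v)(\omega)=\sum_{A\not\ni\omega}\frac{|A|!\,(n-|A|-1)!}{n!}\,\big(v(A\cup\{\omega\})-v(A)\big).$$

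For a belief or plausibility function with masses $m$, this equals $\sum_{A\ni\omega}m(A)/|A|$. It is a continuous betting rule on every calculus.

We also need the ordered field of hyperreals ${}^*\mathbb R=\mathbb R^{\mathbb N}/\mathcal U$, where $\mathcal U$ is a nonprincipal ultrafilter. Two standard properties are used (Goldblatt, 1998):

- *Transfer:* first-order statements true in $\mathbb R$ are true in ${}^*\mathbb R$.
- *Saturation:* a countable system of polynomial inequalities over ${}^*\mathbb R$, in finitely many unknowns, is solvable if each finite subsystem is.

We write $\operatorname{st}x$ for the real number infinitely close to $x$, with $\operatorname{st}x=\infty$ when $x$ is positive and infinite.

The next lemma is the argument of Chow (1961) for threshold functions. An equivalent form of identity (1) is used by De, Diakonikolas and Servedio (2012).

**Lemma 2.3** *Let $v,v'$ be capacities and $P,P'$ real or hyperreal probabilities on $\Omega$. Suppose that $(v(A)-v'(A))(P(A)-P'(A))>0$ whenever $v(A)\ne v'(A)$. If $BetP(v)=BetP(v')$, then $v=v'$.*

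**Proof.** Let $x=P-P'$, so that $x(\Omega\setminus A)=-x(A)$. Collecting the coefficient of each $v(A)$ gives

$$\sum_\omega x(\omega)\,BetP(v)(\omega)=\sum_{\emptyset\ne A\ne\Omega}\frac{(|A|-1)!\,(n-|A|-1)!}{(n-1)!}\;x(A)\,v(A).\tag{1}$$

Subtract the same identity for $v'$. The left side vanishes, while the right side is positive unless $v=v'$. ∎

### 2.3 Distorted probabilities

A *distortion* is a continuous nondecreasing map $g$ of $[0,1]$ onto itself. We now show that finitely many members of an operational calculus are always distorted probabilities, with a common distortion.

Suppose that a frame is divided into rows, and that the rates are constant along each row. By Lemma 2.2, the elements of a row are interchangeable. An event that has, in every row, at most as many elements as another event then has at most the same degree. This is a comparison by exchangeable parts, as in Chew and Sagi (2006). Here the availability of such comparisons is proved rather than postulated.

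**Theorem 2.4** *Let $\mathcal C$ be operational, and let $v_j\in\mathcal C(\Omega_j)$ for $j=1,\dots,k$. There are probabilities $p_j\in\Delta(\Omega_j)$ and one distortion $g$ such that $v_j=g\circ p_j$ for all $j$.*

**Proof.** It suffices to find $p=(p_1,\dots,p_k)$ such that, for all $j,l$ and all $A\subseteq\Omega_j$, $B\subseteq\Omega_l$,

$$p_j(A)\le p_l(B)\ \Longrightarrow\ v_j(A)\le v_l(B).\tag{2}$$

Indeed, $g(p_j(A))=v_j(A)$ then defines a nondecreasing function on a finite set containing $0$ and $1$, and we interpolate linearly.

*A triangulation.* Let $K=\Delta(\Omega_1)\times\dots\times\Delta(\Omega_k)$. The equations $p_j(A)=p_l(B)$ cut $K$ into polytopes with rational vertices. Their barycentric subdivision is a triangulation of $K$ with a finite set $\mathcal V$ of rational vertices. On each of its simplices, each function $p_j(A)-p_l(B)$ is everywhere nonnegative or everywhere nonpositive.

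Write $p=\sum_{u\in\mathcal V}\lambda_u(p)\,u$ in the barycentric coordinates of this triangulation. The functions $\lambda_u$ are continuous, and

$$\lambda_u(p)>0\ \text{ and }\ p_j(A)\le p_l(B)\ \Longrightarrow\ u_j(A)\le u_l(B).\tag{3}$$

For if the difference were positive at $u$, it would be nonnegative at all vertices of the smallest simplex containing $p$, and hence positive at $p$.

*A common refinement.* Let $M$ be a common denominator of the coordinates of all vertices. Let $\Theta=\mathcal V\times\{1,\dots,M\}$, and call $\{u\}\times\{1,\dots,M\}$ the *row* $u$. Choose maps $h_j:\Theta\to\Omega_j$ that send exactly $Mu_j(\omega)$ elements of row $u$ to $\omega$.

For $p\in K$, give each element of row $u$ the rate $\lambda_u(p)/M$, and let $z_p\in\mathcal C(\Theta)$ be the member with these rates. Let $\Theta_p$ be the union of the rows with $\lambda_u(p)>0$. By Lemma 2.2, $z_p$ is invariant under permutations within rows, and $z_p(D)=z_p(D\cap\Theta_p)$ for all $D$.

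*Every tuple of members is reached.* Define the continuous map

$$\Phi:K\to K,\qquad \Phi(p)=\big(\beta(h_{1*}z_p),\dots,\beta(h_{k*}z_p)\big).$$

If $p_j(\omega)=0$, then (3), with $A=\{\omega\}$ and $B=\emptyset$, shows that $h_j^{-1}(\omega)$ misses $\Theta_p$. So $\omega$ is null for $h_{j*}z_p$ and receives rate zero. Thus $\Phi$ sends each face of $K$ into itself.

By Lemma 2.1, there is a $p$ with $\Phi(p)=(\beta(v_1),\dots,\beta(v_k))$. Since $\beta$ is injective, $v_j=h_{j*}z_p$ for all $j$.

*Counting.* For this $p$, suppose $p_j(A)\le p_l(B)$. By (3), in each row of $\Theta_p$ the set $h_j^{-1}(A)$ has at most as many elements as $h_l^{-1}(B)$. Some permutation within rows therefore moves $h_j^{-1}(A)\cap\Theta_p$ into $h_l^{-1}(B)$. Hence

$$v_j(A)=z_p\big(h_j^{-1}(A)\cap\Theta_p\big)\le z_p\big(h_l^{-1}(B)\big)=v_l(B),$$

which is (2). ∎

The argument also applies to theories that evaluate gambles, such as the lower previsions of Walley (1991). Consider nondecreasing real functionals $F$ on $[0,1]^\Omega$, with the topology of pointwise convergence. Put $f_*F(X)=F(X\circ f)$, and call $\omega$ null if $F(X)$ does not depend on $X(\omega)$. Operational calculi of functionals are then defined as before.

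**Theorem 2.5** *For each member $F$ of an operational calculus of nondecreasing functionals, there is a probability $p$ such that $F(X)\le F(Y)$ whenever $p(X>c)\le p(Y>c)$ for all $c$.*

**Proof.** Lemma 2.2 and the first three steps above use only images, null elements and continuity. With $k=1$, they give $F=h_*z_p$. By (3), in each row of $\Theta_p$ the $i$-th largest value of $X\circ h$ is at most the $i$-th largest value of $Y\circ h$. So $X\circ h\circ\tau\le Y\circ h$ on $\Theta_p$ for some permutation $\tau$ within rows. The functional $z_p$ is nondecreasing, is invariant under $\tau$, and ignores values outside $\Theta_p$. The claim follows. ∎

This is a weak form of probabilistic sophistication (Machina & Schmeidler, 1992). In particular, no operational calculus can express the preferences of Ellsberg (1961), which require $v(A)<v(B)$ and $v(A\cup D)>v(B\cup D)$ with $D$ disjoint from $A\cup B$.

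### 2.4 The classification

For a distortion $g$, let $\mathcal D_g(\Omega)=\{g\circ P:P\in\Delta(\Omega)\}$. One real distortion need not serve for a whole calculus: possibility theory is only the limit of the calculi $\mathcal D_g$ with $g(t)=t^{1/k}$. Such limits are conveniently described by infinitesimals, as is known for possibility-like degrees (Spohn, 1990).

A *hyperreal distortion* is any nondecreasing map $G$ from the hyperreal interval ${}^*[0,1]$ onto the real interval $[0,1]$. Let $\mathcal D_G(\Omega)$ be the set of capacities $G\circ P$, where $P$ is a hyperreal probability on $\Omega$. This is clearly a calculus.

**Theorem 2.6** *For a calculus $\mathcal C$ of capacities, the following are equivalent.*

1. *$\mathcal C$ is operational.*
2. *There are distortions $g_k$ such that each $\mathcal C(\Omega)$ is closed and is the Hausdorff limit of the sets $\mathcal D_{g_k}(\Omega)$.*
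3. *$\mathcal C=\mathcal D_G$ for a hyperreal distortion $G$.*
4. *Each $\mathcal C(\Omega)$ is closed, and $BetP:\mathcal C(\Omega)\to\Delta(\Omega)$ is a bijection.*

**Proof.** *1 implies 2.* It suffices to consider the frames $\{1,\dots,n\}$. Each $\mathcal C(\Omega)$ is compact. By Lemmas 2.1 and 2.2, $BetP\circ\sigma$ is onto, so every vector of rates is the pignistic probability of a member.

Choose a sequence of members $v_1,v_2,\dots$ containing a dense subset of each $\mathcal C(\Omega)$. Let $g_k$ be the distortion given by Theorem 2.4 for $v_1,\dots,v_k$. Then every member of $\mathcal C(\Omega)$ is the limit of a sequence $g_k\circ P'_k$.

Conversely, let $v$ be the limit of $g_k\circ P_k$ along a subsequence. Choose $v'\in\mathcal C(\Omega)$ with $BetP(v')=BetP(v)$, and write $v'=\lim g_k\circ P'_k$. For large $k$ in the subsequence, $v(A)>v'(A)$ implies $P_k(A)>P'_k(A)$, and likewise with both inequalities reversed. Lemma 2.3 gives $v=v'$. Since the space of capacities on $\Omega$ is compact, these two facts give Hausdorff convergence.

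*2 implies 3.* If $x\in{}^*[0,1]$ is represented by a sequence $(x_k)$ in $[0,1]$, put $G(x)=\lim_{\mathcal U}g_k(x_k)$. This map is nondecreasing, and it is onto because each $g_k$ is. The members of $\mathcal D_G(\Omega)$ are the limits along $\mathcal U$ of the sequences $g_k\circ P_k$. These limits form exactly $\mathcal C(\Omega)$.

*3 implies 4.* Injectivity follows at once from Lemma 2.3. For each rational $r\in[0,1]$, choose $x_r$ with $G(x_r)=r$, taking $x_0=0$ and $x_1=1$.

Let $v$ lie in the closure of $\mathcal D_G(\Omega)$. Require of a hyperreal probability $P$ that $P(A)\ge x_r$ for all $r<v(A)$, and that $P(A)\le x_r$ for all $r>v(A)$. Finitely many of these conditions hold as soon as $G\circ P$ is close enough to $v$. By saturation they can all be met, and then $G\circ P=v$. So $\mathcal D_G(\Omega)$ is closed.

For surjectivity, fix $p\in\Delta(\Omega)$ and an integer $k\ge1$. Let $g$ be the piecewise affine function over ${}^*\mathbb R$ with $g(x_{j/k})=j/k$ for $j=0,\dots,k$. Then $|g-G|\le1/k$.

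For any real breakpoints, the map $P\mapsto BetP(g\circ P)$ sends each face of $\Delta(\Omega)$ into itself, and is therefore onto. This is a first-order statement about the breakpoints. By transfer, there is a hyperreal $P$ with $BetP(g\circ P)=p$, and each coordinate of $BetP(G\circ P)$ is within $2/k$ of that of $p$. So $BetP(\mathcal D_G(\Omega))$ is dense. Being compact, it is all of $\Delta(\Omega)$.

*4 implies 1.* A continuous bijection from a compact space onto $\Delta(\Omega)$ is a homeomorphism. ∎

The equivalence of 1 and 4 supports the pignistic transformation without appeal to linearity: no other betting rule makes an additional calculus operational. It also has the following immediate consequence.

**Corollary 2.7** *If one operational calculus is contained in another, they are equal.*

## 3 Upper probabilities and belief functions

A capacity $v$ is a *coherent upper probability* if for each $A$ there is a probability $Q\le v$ with $Q(A)=v(A)$. It is *2-alternating* if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$. It is a *plausibility function* if there is a nonempty random set, the focal set, that meets each $A$ with probability $v(A)$. Each of these classes contains the next. Within them, infinitesimals can be eliminated from the classification.

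### 3.1 Layered calculi

The idea is to divide the scale $[0,1]$ into layers, inside which weights add up, and levels, which combine by maximum. Formally, a *layering* consists of:

- a number $a_0\in[0,1]$ and a continuous nondecreasing surjection $g_0:[0,1]\to[a_0,1]$;
- an at most countable family of disjoint nonempty intervals $(a_i,b_i)\subseteq(0,a_0)$, $i\in I$, with continuous nondecreasing surjections $g_i:[0,\infty]\to[a_i,b_i]$.

Here $0\notin I$. Put $b_0=1$ and $J=I\cup\{0\}$. The $g_i$, $i\in J$, are the *generators*. The set of *levels* is $\Lambda=[0,a_0]\setminus\bigcup_{i\in I}(a_i,b_i)$.

To build a member of the associated *layered calculus*, place each $\omega\in\Omega$ either at a level $\pi(\omega)\in\Lambda$, or in a layer $i\in J$ with a real weight $w(\omega)>0$. The weights in layer $0$ must sum to one. Let $w_i(A)$ be the total weight of $A$ in layer $i$. For $A\neq\emptyset$, set

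$$v(A)=\max\Big(\{\pi(\omega):\omega\in A\text{ is placed at a level}\}\cup\{g_i(w_i(A)):w_i(A)>0\}\Big).\tag{4}$$

Probability theory is the case $a_0=0$, $g_0(t)=t$. Possibility theory is the case $a_0=1$, $I=\emptyset$.

Call a hyperreal distortion $G$ *regular* if $G(x)=G(y)$ whenever $x/y$ is infinitely close to $1$.

**Lemma 3.1** *The layered calculi are exactly the calculi $\mathcal D_G$ with $G$ regular. In particular, they are operational.*

**Proof.** Say that two positive hyperreals have the same *order* if their ratio is neither infinite nor infinitesimal.

Let $G$ be regular. Choose a representative $\varepsilon$ of each infinitesimal order, and take $\varepsilon_0=1$ for the order of $1$. Put $\gamma_\varepsilon(t)=G(t\varepsilon)$ for real $t>0$, with $t\le1$ if $\varepsilon=1$. By regularity, $G(x)=\gamma_\varepsilon(\operatorname{st}(x/\varepsilon))$ on the order of $\varepsilon$. Since $G$ is monotone and onto, the image of an order is an interval. Hence the monotone function $\gamma_\varepsilon$ is continuous.

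Extend $\gamma_1$ continuously to obtain $g_0$. The other nonconstant functions $\gamma_\varepsilon$ have ranges with disjoint interiors in $(0,a_0)$, so there are at most countably many. Denote their representatives by $\varepsilon_i$ and their continuous extensions by $g_i$. This defines a layering, and on every remaining order $G$ is constant with value in $\Lambda$.

Given a hyperreal probability $P$, place $\omega$ in layer $i$, with weight $\operatorname{st}(P(\omega)/\varepsilon_i)$, if $P(\omega)$ has the order of $\varepsilon_i$. Place every other $\omega$ at level $G(P(\omega))$. By regularity, only the terms of highest order in $P(A)$ affect $G(P(A))$, so $G\circ P$ is given by (4). Thus $\mathcal D_G$ is contained in this layered calculus.

Now start from any layering. Fix an infinitesimal $\delta>0$, and put $\varepsilon_i=\delta^{2-(a_i+b_i)/2}$ for $i\in I$. For infinitesimal $x>0$, let

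$$\ell(x)=\sup\big(\{0\}\cup\{c\in[0,a_0]:\delta^{2-c}\le x\}\big).$$

This function is nondecreasing and constant on each order, and $\ell(\delta^{2-c})=c$ for $c\in[0,a_0]$. Put $G(0)=0$, and $G(x)=g_0(\operatorname{st}x)$ if $x$ is not infinitesimal. For infinitesimal $x>0$, put

$$G(x)=\begin{cases}\ell(x)&\text{if }\ell(x)\in\Lambda,\\ g_i(\operatorname{st}(x/\varepsilon_i))&\text{if }\ell(x)\in(a_i,b_i).\end{cases}$$

Then $G$ is nondecreasing, onto and regular, and the first construction returns the given layering.

Every placement arises from some $P$. Give mass $\varepsilon_iw(\omega)$ to an element of layer $i$ and mass $\delta^{2-\pi(\omega)}$ to an element at a level, and divide by the total, which is infinitely close to $1$. So every layered calculus equals some regular $\mathcal D_G$, and is operational. By Corollary 2.7, the inclusion found in the first part is then an equality. ∎

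### 3.2 The admissible generators

It remains to see that coherence forces regularity, and to identify the generators. Conditions of the following kind are known for a single real distortion (Kadane & Wasserman, 1996; Valášková & Struk, 2005). The point of the theorem is that the resulting list of calculi is exhaustive.

**Theorem 3.2**

1. *The operational calculi of coherent upper probabilities are exactly the layered calculi in which $g_i(t)/t$ is nonincreasing for every $i\in J$, and $(1-g_0(t))/(1-t)$ is nonincreasing.*
2. *The operational calculi of 2-alternating capacities are exactly the layered calculi with concave generators.*
3. *The operational calculi of plausibility functions are exactly the layered calculi with*
$$g_0(t)=1-(1-a_0)\,\mathbb E\big[(1-t)^N\big],\qquad g_i(t)=b_i-(b_i-a_i)\,\mathbb E\big[e^{-tT_i}\big]\quad(i\in I),$$
*where the random variables $N$ and $T_i$ take values in $\{1,2,\dots\}$ and $(0,\infty)$ respectively.*

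**Proof.** *Necessity in 1.* Suppose that $\mathcal D_G$ consists of coherent upper probabilities. Let $x\in{}^*[0,1]$ and $\lambda=k/n\in[0,1]$. Take $v=G\circ P$, where $P$ gives mass $x/n$ to each element of an $n$-element set $A$, and mass $1-x$ to one further element.

Choose $Q\le v$ with $Q(A)=G(x)$, and consider the $k$ elements of $A$ with the largest $Q$-masses. Next choose $Q\le v$ with $Q(\Omega\setminus A)=G(1-x)$, and consider the complement of the $k$ elements of $A$ with the smallest $Q$-masses. These two events give

$$G(\lambda x)\ge\lambda G(x),\qquad 1-G(1-\lambda x)\le\lambda\big(1-G(1-x)\big).\tag{5}$$

If $x/y$ is infinitely close to $1$, then $G(x)\ge G(\lambda y)\ge\lambda G(y)$ for all rational $\lambda\in(0,1)$, and symmetrically. So $G$ is regular and the calculus is layered. The conditions on the generators follow from (5) by continuity.

*Sufficiency in 1.* Note that $g_0(t)\ge a_0+(1-a_0)t\ge t$. Let $v$ be given by (4) and let $A\ne\emptyset$. Put $c=v(A)$, $P=w_0$ and $x=P(A)$. We construct $Q\le v$ with $Q(A)=c$. Below, $B$ is any event and $t=P(B)$.

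- If $x=1$, take $Q=P$.
- If $0<x<1$, then $c=g_0(x)\ge x$. Take $Q=cP(\cdot\mid A)+(1-c)P(\cdot\mid\Omega\setminus A)$. For $t=0$ we have $Q(B)=0$. For $0<t\le x$ we have $Q(B)\le ct/x\le g_0(t)$. For $t>x$ we have $1-Q(B)\ge(1-t)(1-c)/(1-x)\ge1-g_0(t)$.
- If $x=0$, then $c\le a_0$. If the maximum in (4) is some $\pi(\omega)$, let $R$ be the point mass at $\omega$. Otherwise it is some $g_i(w_i(A))$, and we let $R=w_i(\cdot\cap A)/w_i(A)$. In both cases $cR\le v$, in the second because $g_i(t)/t$ is nonincreasing. Take $Q=cR+(1-c)P$. For $t=0$ we have $Q(B)=cR(B)\le v(B)$. For $t>0$ we have $Q(B)\le a_0+(1-a_0)t\le g_0(t)$.

*Necessity in 2 and 3.* By part 1 the calculus is layered. Place $\omega_0,\omega_1,\dots,\omega_n$ in layer $i$ with positive weights $s,t,\dots,t$, where $s+nt<1$ if $i=0$. Let one further element carry the remaining weight of layer $0$. Consider the inequality

$$\sum_{k=0}^n(-1)^{k+1}\binom nk g_i(s+kt)\ge0.\tag{6}$$

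For $n=2$ it is an instance of 2-alternation. Together with continuity, it makes $g_i$ concave. For a plausibility function it holds for all $n\ge1$, since by inclusion and exclusion its left side is the probability that the focal set contains $\omega_1,\dots,\omega_n$ and omits $\omega_0$.

We now apply Bernstein's theorems (Widder, 1941, ch. IV). Let $f\ge0$ be continuous, with $\sum_k(-1)^k\binom nk f(s+kt)\ge0$ for all $n$ and all $t>0$ whenever the arguments lie in its domain. On $(0,\infty)$, such an $f$ is the Laplace transform of a nonnegative measure on $[0,\infty)$. On $(0,1)$, it is a power series in $1-t$ with nonnegative coefficients.

Take $f=b_i-g_i$. Its boundary values show that the measure, or the sequence of coefficients, has total mass $b_i-a_i$ and no mass at zero. This gives the formulas in 3.

*Sufficiency in 2 and 3.* For $i\in I$, say that an element is *above* layer $i$ if it is at a level $\ge b_i$, or in a layer $j$ with $a_j\ge b_i$. No element is above layer $0$. Let $\bar w_i(A)=\infty$ if $A$ contains an element above layer $i$, and $\bar w_i(A)=w_i(A)$ otherwise. By (4), the point of $[a_i,b_i]$ nearest to $v(A)$ is $g_i(\bar w_i(A))$.

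Let $e(c)$ be the Lebesgue measure of $\Lambda\cap[0,c]$. As $e$ is constant on each $[a_i,b_i]$, we have $e(v(A))=\max_{\omega\in A}e(v(\{\omega\}))$, an empty maximum being zero. Splitting the length of $[0,v(A)]$ between the levels and the layers gives

$$v(A)=\max_{\omega\in A}e(v(\{\omega\}))+\sum_{i\in J}\big(g_i(\bar w_i(A))-a_i\big).\tag{7}$$

The first term satisfies the 2-alternating inequality. So does a concave function of a nonnegative additive set function, infinite weights being obtained as limits. This proves 2.

For 3, draw $U$ uniformly in $(0,1)$ and form a random set as follows.

- If $U\in\Lambda$, take the cut $\{\omega:v(\{\omega\})\ge U\}$.
- If $U\in(a_i,b_i)$ with $i\in I$, draw $T_i$. Take all elements above layer $i$, and add each element $\omega$ of that layer independently with probability $1-e^{-T_iw(\omega)}$.
- If $U>a_0$, draw $N$ and take the set of outcomes of $N$ independent draws from $w_0$.

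This set is nonempty, and the probability that it meets $A$ is the right side of (7). ∎

So in an operational calculus of belief functions, focal sets are produced by two mechanisms only: taking a level cut, and random sampling. Possibility theory uses only the first. Probability theory uses only the second, with a sample of size one.

### 3.3 Decomposability

The usual axiom for decomposable measures can now be deduced from the betting semantics.

**Corollary 3.3** *For every operational calculus of 2-alternating capacities, and in particular of plausibility functions, there is a continuous t-conorm $\oplus$ such that $v(A\cup B)=v(A)\oplus v(B)$ for all members $v$ and all disjoint $A,B$.*

**Proof.** Extend $g_0$ by the value $1$ on $[1,\infty]$. A nonconstant concave generator increases strictly until it reaches $b_i$. Let $\varphi_i(c)$ be the least $t\in[0,\infty]$ with $g_i(t)=c$. Put $c\oplus d=g_i(\varphi_i(c)+\varphi_i(d))$ if $c$ and $d$ lie in the same $[a_i,b_i]$, and $c\oplus d=\max(c,d)$ otherwise. This is an ordinal sum of continuous Archimedean t-conorms, hence a continuous t-conorm (Klement, Mesiar, & Pap, 2000).

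Write $c^{(i)}$ for the point of $[a_i,b_i]$ nearest to $c$. For disjoint $A,B$,

$$v(A\cup B)^{(i)}=g_i\big(\bar w_i(A)+\bar w_i(B)\big)=v(A)^{(i)}\oplus v(B)^{(i)}=\big(v(A)\oplus v(B)\big)^{(i)}.$$

Also, $e$ takes the value $\max(e(v(A)),e(v(B)))$ at both $v(A\cup B)$ and $v(A)\oplus v(B)$. Since $c=e(c)+\sum_{i\in J}(c^{(i)}-a_i)$ for every $c$, the two numbers are equal. ∎

## 4 The minimum rule

The commonality function of a plausibility function with masses $m$ is $q(A)=\sum_{B\supseteq A}m(B)$. The hyper-cautious conjunction of Dubois, Prade and Smets (2001) takes the pointwise minimum of two commonality functions. On possibility measures, where $q(A)=\min_{\omega\in A}\pi(\omega)$, it is the usual minimum rule. Extending that rule to other belief functions is known to be difficult (Destercke & Dubois, 2011). We can now say exactly which operational calculi support this conjunction.

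A calculus of plausibility functions is *closed under the minimum rule* if the following holds for any two members on the same frame. On nonempty sets, $\min(q,q')$ is either identically zero or a positive multiple of the commonality function of a member. The multiple allows for normalization in case of conflict.

**Theorem 4.1** *The only operational calculi of plausibility functions closed under the minimum rule are probability theory and possibility theory.*

**Proof.** Both are closed, the result being the normalized minimum of the two distributions. Conversely, consider a closed operational calculus, with generators as in part 3 of Theorem 3.2.

Let $0<t\le1/2$. On a two-element frame, place both elements in layer $0$, with weights $t$ and $1-t$. Put $x=g_0(t)$ and $y=g_0(1-t)$, so that $0<x\le y$. The commonalities of the two singletons and of the frame are $(x,y,x+y-1)$.

Combining this member with its mirror image gives $(x,x,x+y-1)$, which must be proportional to the commonality function of a symmetric member. There is only one symmetric member, because its rates must be uniform. So $(x+y-1)/x$ is a constant $\kappa$, that is,

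$$1-g_0(1-t)=(1-\kappa)\,g_0(t).\tag{8}$$

Both sides are analytic on $(0,1)$ and continuous on $[0,1]$, so (8) holds on $[0,1]$. At $t=1$ it gives $\kappa=a_0$. At $t=0$ it then gives $a_0(1-a_0)=0$.

If $a_0=0$, then $g_0(t)+g_0(1-t)=1$. Since $g_0(t)\ge t$, we get $g_0(t)=t$, and the calculus is probability theory.

If $a_0=1$, we must show that $I$ is empty. Suppose $i\in I$. The generator $g_i$ is strictly increasing, so $x=g_i(1)$ lies in $(a_i,b_i)$. On $\{1,2,3\}$, place element $1$ in layer $0$ and element $2$ in layer $i$, both with weight one, and place element $3$ at level $1$. This member is the possibility measure with distribution $(1,x,1)$.

By symmetry $(1,1,x)$ is a member, and by closure so is the possibility measure $(1,x,x)$, which is already normalized. But in any member, an element of plausibility $x$ lies in layer $i$ with weight one. The event $\{2,3\}$ would then have plausibility $g_i(2)>x$, a contradiction. ∎

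## 5 The maximum rule

The pointwise maximum of two capacities is the upper envelope of their mixtures. A calculus closed under this operation can therefore pool two sources whose relative weights are unknown.

A related requirement is that a frame can be refined without adding information. For a surjection $f:\Theta\to\Omega$, the *vacuous extension* of $v$, read as an upper measure, is the capacity $A\mapsto v(f(A))$ on $\Theta$.

Either requirement singles out possibility theory. The result concerns arbitrary capacities, with no assumption of coherence.

**Theorem 5.1** *For an operational calculus $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is possibility theory.*
2. *Each $\mathcal C(\Omega)$ is closed under pointwise maximum.*
3. *$\mathcal C$ is closed under vacuous extension.*

**Proof.** Clearly 1 implies 2 and 3. Conversely, let $v\in\mathcal C(\Omega)$. Under 2, let $v'$ be the maximum of the images of $v$ under the two embeddings $\omega\mapsto(\omega,0)$ and $\omega\mapsto(\omega,1)$ into $\Omega\times\{0,1\}$. Under 3, let $v'$ be the vacuous extension of $v$ to that frame. In both cases $v'$ is a member, and for all $D\subseteq\Omega$,

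$$v'(D\times\{0\})=v'(D\times\{1\})=v'(D\times\{0,1\})=v(D).$$

By Theorem 2.4, $v'=g\circ P$. Let $A,B$ be disjoint, with union $D$. Then

$$P(D\times\{0\})+P(D\times\{1\})=P(A\times\{0,1\})+P(B\times\{0,1\}).$$

The smaller term on the left is at most the larger term on the right. Applying $g$ gives $v(A\cup B)\le\max(v(A),v(B))$. So every member of $\mathcal C$ is a possibility measure, and Corollary 2.7 completes the proof. ∎

## 6 Conclusion

Asking that beliefs be measurable by betting rates is a strong structural requirement. Under the closure, symmetry, null-element and continuity assumptions of Section 2.1, it forces a calculus of capacities to be a distortion of hyperreal probability, and the pignistic transformation is then always an adequate betting rule. For belief functions it yields decomposability, which axiomatic treatments usually assume.

The betting semantics of possibility theory is thus shared by an infinite family of calculi. Within that family, possibility theory is the only one that allows a frame to be refined vacuously, and the only one closed under the maximum rule.

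These results concern a single vector of rates, elicited on the frame that carries the beliefs. They place no limit on theories assessed through several betting frames, or through distinct buying and selling prices. Theorem 2.5 shows that a theory expressing Ellsberg's preferences must use such richer data or give up one of our assumptions. For lower previsions we have proved only this necessary condition, and their full classification remains open.
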